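# Efficient Estimation of the Optimal Treatment Value Under Almost Every Cost Constraint: The Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean outcome under the best cost-constrained treatment rule based on $p\ge2$ covariates. The covariates satisfy a strong density condition, and the conditional treatment effect and cost are Hölder of order $s$. For $s>\max\{p/4,\,p/(p+1)\}$ we construct an estimator that is asymptotically efficient for almost every affine perturbation of the cost and almost every binding budget. No margin or uniqueness condition is assumed. The nuisance fits must be consistent and satisfy a product-rate condition, which is automatic for intent-to-treat rules with known randomization probabilities. The smoothness threshold cannot be lowered. By comparison, the regret condition used in the earlier efficiency theorem cannot be guaranteed for $s<p/2$, even for almost every cost.

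## 1 Introduction

A decision maker with a limited budget assigns a treatment, or an encouragement to take it, using a subset $V$ of the baseline covariates $W$. Costs differ between individuals, and a binary instrument is available. We want a confidence interval for the best mean outcome that the budget allows.

Toth and van der Laan (2018, Theorem 2) give an efficient estimator of this value for the intent-to-treat problem. Their assumptions (A3) and (A4) require the cost of a threshold rule to be bi-Lipschitz in the threshold, and they exclude ties. Their condition (C3) requires a remainder to be $o_P(n^{-1/2})$. When the instrument probabilities are known, that remainder is the regret of the estimated rule. So the optimal rule must be learned very accurately before its value can be estimated.

**Main results.** Let $V\in[0,1]^p$, $p\geq2$, satisfy a strong density condition, and let the conditional effect and cost be Hölder of order $s$. Put

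$$s_p=\max\Big\{\frac p4,\frac p{p+1}\Big\},$$

so that $s_2=2/3$ and $s_p=p/4$ for $p\ge3$. Add an affine function of $V$ to the cost of treatment.

1. If $s>s_p$ and the nuisance fits satisfy condition (N) below, our estimator is efficient at every such data distribution, for almost every affine function and almost every binding budget. This holds for both the intent-to-treat and the treatment problem (Theorem 1).
2. If $s<s_p$, no estimator has this property, even in a randomized trial (Theorem 2(a)).
3. If $s<p/2$, no method of learning rules satisfies (C3) in the same almost-everywhere sense (Theorem 2(b)).

For $p\ge3$ the required smoothness is therefore halved. Two derivatives suffice for up to seven covariates, whereas $s>p/2$ allows three. A second version of these results fixes the cost and perturbs the treatment effect. In that version, efficiency also covers unit costs and the unconstrained problem.

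**The multiscale one-step framework.** By duality, the value is a minimum of expectations of a positive part. We split the positive part into smooth pieces of widths $h=1,1/2,1/4,\dots$. Each piece gets a one-step estimator with its own undersmoothed regression, whose noise is slightly smaller than $h$. A jackknife removes the bias caused by that noise.

What remains is an oscillating integral over a neighborhood of the decision boundary. An affine perturbation moves this boundary through a $(p+1)$-parameter family. Plancherel's theorem shows that, in mean square over the family, cancellation reduces the bias by a factor $h^{(p-1)/2}$. This gain yields the threshold $s_p$.

## 2 Prior Work

Luedtke and van der Laan (2016a) treat unit costs. Toth and van der Laan (2018) allow covariate-dependent costs and an instrument. Qiu et al. (2021) and Qiu, Carone and Luedtke (2022) develop efficient estimators for instrumental variable problems and for random costs. All of these are first-order methods that need the rule to be estimated quickly.

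For the unconstrained value, Luedtke and van der Laan (2016b) and Whitehouse et al. (2025) allow ties. The latter use softmax smoothing, a density condition near zero, and regression rates faster than $n^{-1/4}$. Chen, Chen and Gao (2025) assume a nonvanishing gradient on the decision boundary and a uniform regression error $o_P(n^{-1/4})$. Over a Hölder ball such rates require $s>p/2$. Feng, Hong and Nekipelov (2024) study the differentiability of constrained allocation problems and orthogonalized estimators for them. We know of no earlier result that reaches $p/4$ without assumptions on the distribution of the treatment effect.

Several of our tools are established:

- The threshold $p/4$ is classical for smooth integral functionals (Bickel and Ritov 1988; Birgé and Massart 1995; Robins et al. 2008).
- Levy and van der Laan (2018) smooth over the threshold to estimate the distribution of the conditional effect.
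- Undersmoothing with sample splitting appears in Newey and Robins (2018). The generalized jackknife is due to Schucany, Gray and Owen (1971).
- Lemmas 1 and 4 adapt proofs of Marstrand's projection theorem (Kaufman 1968; Mattila 1995; Peres and Schlag 2000). Our notion of a typical problem is close to prevalence (Hunt, Sauer and Yorke 1992).
- The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny 1999) and random bumps as in Audibert and Tsybakov (2007). Ritov and Bickel (1990) give earlier lower bounds at a single distribution.

The new elements are the scale-by-scale estimator, the use of projection cancellation to control its bias, and the resulting sharp threshold.

## 3 Model and Problem

We observe $n$ independent copies of $O=(W,Z,A,Y)\sim P$. The instrument $Z$ and treatment $A$ are binary, and $Y\in[0,1]$. The vector $V\in[0,1]^p$ is a known function of $W$, and $p\ge2$ throughout.

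**Notation.** Put $X=(1,V)$, and let

$$\rho(z\mid W)=P(Z=z\mid W),\quad \Pi_z(W)=E(A\mid Z=z,W),\quad \mu_z(W)=E(Y\mid Z=z,W).$$

We write $Pf=\int f\,dP$, $\|\cdot\|_2$ for the $L^2(P)$ norm, and $t_+=\max(t,0)$. A function is Hölder of order $s$ if it has $\lceil s\rceil-1$ bounded derivatives, the highest being Hölder continuous with exponent $s-\lceil s\rceil+1$. Constants in $\lesssim$ do not depend on $n$ or on the scale index $l$ introduced below.

**Optimal treatment.** Define

$$\omega_a(1,W)=\frac{a-\Pi_0}{\Pi_1-\Pi_0},\qquad \omega_a(0,W)=1-\omega_a(1,W),\qquad Q_a(W)=\sum_z\omega_a(z,W)\mu_z(W).$$

Under the instrumental variable assumptions (A1) of Toth and van der Laan, $Q_a(W)$ is the conditional mean outcome when treatment is set to $a$. Those assumptions are needed only for this interpretation.

**Optimal intent-to-treat.** For interventions on $Z$, replace $A$ by $Z$ in every formula. Then $\Pi_z=z$ is known and $Q_a=\mu_a$. This convention lets us handle both problems together.

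**Parameter of interest.** Action $a$ has a known bounded cost $C_a=C_a(W)$. Let

$$b(V)=E(Q_1-Q_0\mid V),\qquad c(V)=E(C_1-C_0\mid V),\qquad \theta=(b,c).$$

For a budget $K$ with $K'=K-EC_0>0$, the target is

$$\Psi=EQ_0+\max\{E[d(V)b(V)]:\ 0\le d\le1,\ E[d(V)c(V)]\le K'\}.$$

## 4 Closed-Form Solution and Its Dual

Suppose that $b$ is bounded and $c$ is bounded below by a positive constant. Define

$$u_\tau=b-\tau c,\qquad S(\tau)=E[c\,1\{u_\tau>0\}],\qquad \tau_0=\inf\{\tau\ge0:S(\tau)\le K'\}.$$

We call the budget *binding* if $\tau_0>0$. Let $d_0=1\{u_{\tau_0}>0\}$, with ties randomized so that a binding budget is spent exactly. Then $(d_0,\tau_0)$ is a saddle point of $\mathcal L(d,\tau)=EQ_0+\tau K'+E[d\,u_\tau]$. Hence

$$\Psi=\mathcal L(\tau_0)=\min_{\tau\ge0}\mathcal L(\tau),\qquad \mathcal L(\tau)=EQ_0+\tau K'+E(u_\tau)_+. \tag{1}$$

## 5 Assumptions and Almost-Everywhere Regularity

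**(B1)** *Positivity.* The functions $\rho(0\mid W)$, $\rho(1\mid W)$, $|\Pi_1-\Pi_0|$ and $c$ are bounded below by a positive constant.

**(B2)** *Strong density.* For a known $f_0>0$, the vector $V$ has a density bounded by $1/f_0$, and $P(|V-v|_\infty\le t)\ge f_0t^p$ for all $v$ in its support and $0<t\le1$.

**(B3)** *Smoothness.* On the support of $V$, $b$ and $c$ agree with Hölder functions of order $s$ on $[0,1]^p$.

The density of $V$ is unknown and need not be continuous.

**Two families of problems.** The index $\alpha$ ranges over an open subset of $\mathbb R^{p+1}$, and each member of a family is assumed to satisfy (B1)–(B3).

- In a *cost family*, $P$ and $C_0$ are fixed and the cost of action 1 is $C_1+\alpha\cdot X$. Thus $\theta_\alpha=(b,\,c+\alpha\cdot X)$. Every problem satisfying (B1)–(B3) generates such a family for $\alpha$ near zero.
- In an *effect family*, the distribution may depend on $\alpha$, but the law of $V$ is fixed and $\theta_\alpha=(b+\alpha\cdot X,\,c)$.

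We drop $\alpha$ when discussing one member. The next property takes the place of (A3) and (A4). We will derive it for almost all problems.

**(R)** Either $\tau_0>0$ and $S$ has a finite, negative derivative at $\tau_0$; or $\tau_0=0$, $S(0)<K'$ and $P(|b|\le t)=O(t)$.

Under (R), the minimizer in (1) is unique and

$$P(|u_{\tau_0}|\le t)\lesssim t\qquad(t>0). \tag{2}$$

**Lemma 1.** *In either family, almost every $\alpha$ has the following property. For each Lebesgue null set $\mathcal N$, almost every binding budget satisfies (R) and $\tau_0\notin\mathcal N$. In an effect family, for almost every $\alpha$, (R) also holds whenever $K'>S(0)$.*

*Proof.* In an effect family, the benefit-cost ratio is $(b+\alpha\cdot X)/c$. In a cost family, its reciprocal on $\{b>0\}$ is $(c+\alpha\cdot X)/b$. Both have the form $T_\alpha=g+\alpha\cdot X/w$ with $w$ positive and bounded.

Take two points $v,v'$ with corresponding values $x,x',w,w'$. The identity

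$$v-v'=w\{(v/w-v'/w')-v'(1/w-1/w')\}$$

gives $|v-v'|\lesssim|x/w-x'/w'|$. So within a bounded set, the $\alpha$ with $|T_\alpha(v)-T_\alpha(v')|\le t$ have volume $\lesssim t/|v-v'|$.

Let $\nu_\alpha$ be the law of $T_\alpha$, restricted to $\{b>0\}$ in a cost family. Integrating over a bounded set of $\alpha$, Fatou's lemma and Fubini's theorem give

$$\iint\liminf_{t\downarrow0}\frac{\nu_\alpha[y-t,y+t]}{t}\,d\nu_\alpha(y)\,d\alpha\lesssim E|V-V'|^{-1}<\infty .$$

Here $V'$ is an independent copy of $V$, and finiteness uses $p\ge2$. The lower derivative is infinite almost everywhere with respect to the singular part of $\nu_\alpha$. Hence $\nu_\alpha$ is absolutely continuous for almost every $\alpha$, and then $S$ is absolutely continuous on $(0,\infty)$.

Let $\mathcal N'$ consist of the $\tau>0$ that lie in $\mathcal N$, or at which $S'$ vanishes or does not exist finitely. Then $S(\mathcal N')$ has measure at most $\int_{\mathcal N'}|S'|=0$. A binding budget satisfies $K'=S(\tau_0)$, which proves the first claim.

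For the second claim, fix the slope part $\alpha'$ of $\alpha$. The distribution function of $b+\alpha'\cdot V$ is differentiable almost everywhere. This gives $P(|b+\alpha\cdot X|\le t)=O(t)$ for almost every intercept. ∎

## 6 A Multiscale Estimator of the Optimal Value

### 6.1 Canonical Gradient

Define

$$\Gamma_a=Q_a(W)+\frac{\omega_a(Z,W)}{\rho(Z\mid W)}\{Y-Q_A(W)\},$$

$$D_0=\Gamma_{d_0(V)}-\Psi-\tau_0\{C_{d_0(V)}-K\}.$$

For intent-to-treat rules, $D_0$ is the gradient in Theorem 1 of Toth and van der Laan.

Let $\hat\Gamma_a$ use fitted functions $\hat Q,\hat\rho,\hat\Pi$. We require these to be uniformly bounded, with $\hat\rho$ and $|\hat\Pi_1-\hat\Pi_0|$ uniformly bounded away from zero. Put

$$\Delta_Q=\max_a|\hat Q_a-Q_a|,\qquad \Delta_g=\max_z\{|\hat\rho(z\mid W)-\rho(z\mid W)|+|\hat\Pi_z-\Pi_z|\}.$$

Conditioning on $Z$ and $W$ gives

$$E(\hat\Gamma_a\mid W)-Q_a=\sum_{a'}(Q_{a'}-\hat Q_{a'})\Big[\sum_z\frac{\rho(z\mid W)}{\hat\rho(z\mid W)}\hat\omega_a(z,W)P(A=a'\mid z,W)-1\{a=a'\}\Big].$$

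The bracket vanishes at the true $\rho$ and $\Pi$, so

$$|E(\hat\Gamma_a\mid W)-Q_a|\lesssim\Delta_Q\Delta_g. \tag{3}$$

**Lemma 2.** *Under (B1) and (R), $\Psi$ is pathwise differentiable in the nonparametric model, with canonical gradient $D_0$. The same holds when $\rho$ is known.*

*Proof.* Let $dP_t=(1+tg)\,dP$ with $g$ bounded and $Pg=0$. The nuisance functions and $\theta$ change by $O(t)$ uniformly. Apply (3) under $P_t$, using the nuisance functions of $P$ as the fits. Uniformly in $d$ and bounded $\tau$, we obtain

$$\mathcal L_t(d,\tau)-\mathcal L(d,\tau)=tP\big[g\{\Gamma_0+\tau(K-C_0)+d(\Gamma_1-\Gamma_0-\tau(C_1-C_0))\}\big]+O(t^2).$$

Let $(d_t,\tau_t)$ be a saddle point under $P_t$. Convexity and uniqueness of $\tau_0$ give $\tau_t\to\tau_0$, and then (2) gives $d_t\to d_0$ almost surely. The saddle point inequalities imply

$$(\mathcal L_t-\mathcal L)(d_0,\tau_t)\le\Psi(P_t)-\Psi(P)\le(\mathcal L_t-\mathcal L)(d_t,\tau_0).$$

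Both bounds equal $tP(gD_0)+o(t)$. Finally, $E(D_0\mid Z,W)$ depends only on $W$, so $D_0$ is orthogonal to the scores of $\rho$. ∎

### 6.2 The Estimator

Suppose $s>s_p$. Equivalently, $\kappa=p/s$ satisfies $\kappa<\min(4,p+1)$. Fix $\eta>0$ small enough that

$$\frac{2(1-2\eta)}\kappa>\frac12+\eta,\qquad \frac1{p+3}+2\eta<\frac1{2+\kappa}. \tag{4}$$

**Scales.** Let $N$ be the largest power of two not exceeding $n$. Put $h_l=2^{-l}$, and let $J$ be the first index with $h_J\le N^{-1/(p+3)-\eta}$. For $0\le l\le J$ define

$$k_l=N^{1-2\eta}h_l^2,\qquad \sigma_l=(k_l/N)^{1/2}=N^{-\eta}h_l,\qquad \delta_l=k_l^{-1/\kappa}.$$

These are the resolution, noise level and approximation error of the regression at scale $l$. They satisfy

$$\delta_l\lesssim\sigma_l,\qquad h_J^{(p+3)/2}\lesssim N^{-1/2-\eta},\qquad h_l^{(p-1)/2}\delta_l^2\lesssim N^{-1/2-\eta}. \tag{5}$$

To check the first bound, note that $\delta_l/\sigma_l$ increases with $l$. At $l=J$ the bound amounts to $\sigma_J\gtrsim N^{-1/(2+\kappa)}$, which follows from (4). The second bound follows from the choice of $J$. The third expression is geometric in $l$, so it suffices to check its endpoints. At $l=0$ use (4), and at $l=J$ use $\delta_J\lesssim h_J$.

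**Pieces of the positive part.** Choose $\mathcal K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,p+1$. Define

$$\Phi_h(t)=\int(t-hy)_+\mathcal K(y)\,dy,\qquad \phi_0=\Phi_1,\qquad \phi_l=\Phi_{h_l}-\Phi_{h_{l-1}}\quad(l\ge1).$$

Then $\sum_{l=0}^J\phi_l=\Phi_{h_J}$, which we abbreviate to $\Phi$. For $l\ge1$ we have $\phi_l(t)=h_l\phi(t/h_l)$, where $\phi$ is a fixed smooth function supported in $[-2,2]$. For all $l$ and each $j\ge1$, $|\phi_l^{(j)}|\lesssim h_l^{1-j}$.

**Jackknife weights.** Fix an integer $M\ge\max(2,1/\eta)$. Let $\gamma_1,\dots,\gamma_M$ solve the Vandermonde system

$$\sum_{q=1}^M\gamma_q\,q^{-j}=1\{j=0\},\qquad j=0,\dots,M-1.$$

**Procedure.**

1. Divide the data into a training half and an evaluation half. Let $P_n'$ be the empirical measure of the evaluation half. Divide the training half into $M+1$ nearly equal parts.

2. Fit $Q,\rho,\Pi$ on one part. Form the response $R=(\hat\Gamma_1-\hat\Gamma_0,\ C_1-C_0)$ and put $U_\tau=R\cdot(1,-\tau)$.

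3. From each of the other $M$ parts, retain an independent Poisson number of observations with mean $N'=N/(4M+4)$.

4. On each retained sample and for each $l$, regress $R$ on $V$ as follows. Use a grid of cubes of side $k_l^{-1/p}$. For a cube $H$, let $H^+$ be the concentric cube with three times its side. Let $z(\cdot)$ list the monomials of degree at most $\max(1,\lceil s\rceil-1)$, in coordinates that center $H$ and give it side one. Set
$$G_H=\frac{k_l}{N'}\sum_{V_i\in H^+}z(V_i)z(V_i)^\top.$$
If the eigenvalues of $G_H$ lie in $[g_0,1/g_0]$, use on $H$ the least squares fit from $H^+$. Otherwise use zero. The constant $g_0=g_0(f_0,p,s)$ is chosen in the proof of Lemma 3.

5. Let $\hat\theta_{l,q}$ be the average of the first $q$ fits at scale $l$, and put $\hat u_{l,q}=\hat\theta_{l,q}(V)\cdot(1,-\tau)$.

6. Let $\tilde\tau$ minimize $P_n'[\tau(K-C_0)+(\hat u_{J,1})_+]$ over $\tau\ge0$.

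7. Define
$$\hat\ell_\tau=\hat\Gamma_0+\tau(K-C_0)+\sum_{l=0}^J\sum_{q=1}^M\gamma_q\big[\phi_l(\hat u_{l,q})+\phi_l'(\hat u_{l,q})(U_\tau-\hat u_{l,q})\big].$$
Compute the minimum of $P_n'\hat\ell_\tau$ over $\tau\ge0$ with $|\tau-\tilde\tau|\le h_J$. Also compute the variance of $\hat\ell_{\tilde\tau}$ under $P_n'$.

8. Exchange the halves and repeat. Average the two minima to obtain $\hat\Psi_n$, and the two variances to obtain $\hat\Sigma_n$.

If a Poisson count exceeds the available data, or Step 6 has no solution, return zero. Both events will have probability tending to zero.

### 6.3 Theoretical Results

#### 6.3.1 Condition on the Nuisance Fits

**(N)** The fits obey the bounds in Sect. 6.1, and

$$\|\Delta_Q\|_2+\|\Delta_g\|_2=o_P(1),\qquad \|E(\Delta_Q\Delta_g\mid V)\|_2=o_P(n^{-1/2}).$$

The last requirement holds if the product of the two $L^4$ errors is $o_P(n^{-1/2})$. For intent-to-treat rules with known $\rho$, we have $\Delta_g=0$. If $W$ is also Euclidean, (N) then holds at every $P$ with a universally consistent regression estimator (Stone 1977).

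#### 6.3.2 Efficiency and Inference

**Theorem 1.** *Let $p\ge2$ and $s>s_p$. Consider a cost family or an effect family whose members satisfy (B1)–(B3) and (N). For almost every $\alpha$ and almost every binding budget,*

$$\hat\Psi_n-\Psi=\frac1n\sum_{i=1}^nD_0(O_i)+o_P(n^{-1/2}),\qquad \hat\Sigma_n\to_P PD_0^2,$$

*and $\hat\Psi_n$ is regular and asymptotically efficient. If $PD_0^2>0$, the Wald intervals with standard error $(\hat\Sigma_n/n)^{1/2}$ have asymptotically exact coverage.*

*In an effect family, for almost every $\alpha$, these conclusions also hold for all budgets with $K'>S(0)$. This includes the unconstrained problem.*

#### 6.3.3 Sharpness

Consider the following trial. The covariate $W=V$ is uniform on $[0,1]^p$, $Z$ is an independent fair coin, $A=Z$, and

$$Y\mid Z,V\sim\mathrm{Bernoulli}\{1/4+Zb(V)\},\qquad C_0=0,\quad C_1=1.$$

Let $\mathcal H_s$ be the uniform closure of the smooth functions $b$ for which $b-1/4$ has Hölder norm of order $s$ less than $1/8$. Form a cost family by adding $\alpha\cdot X$ to $C_1$, or an effect family by adding it to $b$. Take

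$$(\alpha,K)\in\Omega=\{|\alpha|_1<1/16,\ 1/4<K<1/2\}.$$

All these problems satisfy (B1)–(B3), have binding budgets, and admit fits satisfying (N). Since $\rho$ is known, condition (C3) of Toth and van der Laan says that their estimated rule $d_n$ has $\mathrm{Reg}(d_n)=o_P(n^{-1/2})$, where

$$\mathrm{Reg}(d)=E[(d_0-d)u_{\tau_0}].$$

**Theorem 2.** *Fix either type of family in this trial, with $p\ge2$. Estimators and rules may depend measurably on the data and on $(\alpha,K)$.*

*(a) If $0<s<s_p$, there is $\eta'>0$ with the following property. For every estimator sequence $\Psi_n$, some $b\in\mathcal H_s$ makes the statement $\Psi_n-\Psi=o_P(n^{-1/2+\eta'})$ false on a subset of $\Omega$ of positive measure.*

*(b) If $0<s<p/2$, then for every sequence of estimated rules $d_n$, some $b\in\mathcal H_s$ makes the statement $\mathrm{Reg}(d_n)=o_P(n^{-1/2})$ false on a subset of $\Omega$ of positive measure.*

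## 7 Proof of Efficiency

We analyze one assignment of the halves and condition on the nuisance fits. Put $r(v)=E(\hat\Gamma_1-\hat\Gamma_0\mid V=v)-b(v)$. By (3) and (N), we may argue as if

$$\|r\|_2+|P\hat\Gamma_0-EQ_0|=o(n^{-1/2}). \tag{6}$$

We may also draw the Poisson samples from unlimited independent pools. This changes the estimator only on an event of vanishing probability. Write $\mathbb E$ for expectation over the remaining samples.

We repeatedly use the following inequality, valid for absolutely continuous $F$ on an interval $I$ of length $4h_J$:

$$\sup_I|F|^2\lesssim h_J^{-1}\int_I\big(|F|^2+h_J^2|F'|^2\big). \tag{7}$$

### 7.1 The Local Regressions

**Lemma 3.** *The following hold uniformly in $l$, $q$ and $v$ in the support of $V$.*

*(i) For every fixed $j\ge1$, $\mathbb E|\hat\theta_{l,q}(v)-\theta(v)|^j\lesssim\sigma_l^j$.*

*(ii) $\mathbb E\hat\theta_{l,q}-\theta=\beta_l+r_l$, where*

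$$|\beta_l|\lesssim\delta_l,\qquad |r_l|\lesssim\sigma_l,\qquad P|r_l|\lesssim\|r\|_2+N^{-1}.$$

*The function $\beta_l$ is determined by $N$, $\theta$ and the law of $V$. It is unchanged when affine functions are added to the coordinates of $\theta$.*

*(iii) The scale-$l$ fits at $v$ and $v'$ are independent if $|v-v'|_\infty>4k_l^{-1/p}$.*

*Proof.* It suffices to treat one fit. If $H$ meets the support, (B2) gives $P(H^+)\ge f_0/k_l$. By compactness, the volume of $\{|a^\top z|\le t\}$ in $[-3/2,3/2]^p$ tends to zero with $t$, uniformly over unit vectors $a$. Because the density is bounded, there is a fixed $t>0$ such that at least half the mass of $H^+$ lies outside this set. Hence $\mathbb EG_H$ has eigenvalues in $[2g_0,1/(2g_0)]$ for some $g_0(f_0,p,s)>0$. Bernstein's inequality for Poisson sums shows that the eigenvalue check fails with probability $\lesssim\exp(-c_1N^{2\eta})$, for some $c_1>0$.

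Write the fit as $\sum_iw_i(v)R_i$, with zero weights if the check fails. When the check succeeds, the weights reproduce polynomials of the chosen degree, and

$$\max_i|w_i|\lesssim k_l/N,\qquad \sum_i|w_i|\lesssim1.$$

Taylor's theorem gives $|\sum_iw_i\{\theta(V_i)-\theta(v)\}|\lesssim\delta_l$. Define $\beta_l(v)$ as the expectation of this sum. Polynomial reproduction gives the stated invariance.

Given the design, the centered responses are bounded and independent. Their weighted sum therefore has $j$th moment $\lesssim\sigma_l^j$.

The contribution of $r$ is at most a constant times $(k_l/N)\sum_{V_i\in H^+}|r(V_i)|$. The mean of this sum is

$$\lesssim k_l\int_{H^+}|r|\,dP\lesssim k_l^{1/2}\|r\|_2\lesssim\sigma_l.$$

Its centered $j$th moment is $\lesssim\sigma_l^j$ by Rosenthal's inequality, since $r$ is bounded and $k_l\le N$. Integrating the bound $k_l\int_{H^+}|r|\,dP$ over $v$ gives $O(P|r|)$. These facts and (5) prove (i) and (ii).

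Part (iii) holds because a Poisson process is independent on disjoint sets. ∎

### 7.2 Reduction to a Deterministic Bias

Define

$$f_l(u,e)=\phi_l(u+e)-e\phi_l'(u+e)-\phi_l(u)=-\int_0^ey\,\phi_l''(u+y)\,dy.$$

With $\beta_{l,\tau}=\beta_l\cdot(1,-\tau)$, put

$$B_N(\tau)=E[\Phi(u_\tau)-(u_\tau)_+]+\sum_{l=0}^JEf_l(u_\tau,\beta_{l,\tau}),\qquad B_N^*(\tau)=\sup_{|t-\tau|\le2h_J}|B_N(t)|.$$

**Proposition 1.** *Assume $s>s_p$, (B1)–(B3), (N) and (R). If $B_N^*(\tau_0)=o(N^{-1/2})$, the conclusions of Theorem 1 hold.*

*Proof.* Let $I=[\tau_0-2h_J,\tau_0+2h_J]$ and $\ell^\circ=\hat\Gamma_0+\tau_0(K-C_0)+d_0U_{\tau_0}$. For $\tau\in I$ write $u=u_\tau$, $U=U_\tau$, and

$$F_{lq}=f_l(u,\hat u_{l,q}-u),\qquad G_{lq}=\phi_l'(\hat u_{l,q})-\phi_l'(u).$$

Since $\sum_q\gamma_q=1$,

$$\hat\ell_\tau=\underbrace{\hat\Gamma_0+\tau(K-C_0)+\Phi(u)+\Phi'(u)(U-u)}_{\ell_\tau}+\sum_{l,q}\gamma_q\{F_{lq}+G_{lq}(U-u)\}. \tag{8}$$

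Let $\bar e=|\hat\theta_{l,q}-\theta|$. The derivative bounds on $\phi_l$ give

$$|F_{lq}|+h_l|\partial_\tau F_{lq}|\lesssim\bar e^2/h_l,\qquad |G_{lq}|+h_l|\partial_\tau G_{lq}|\lesssim\bar e/h_l. \tag{9}$$

*Step 1: evaluation noise.* Outside a band $\{|u_{\tau_0}|\lesssim h_J\}$, we have $\Phi(u)+\Phi'(u)(U-u)=d_0U$. There $\ell_\tau-\ell^\circ=O(h_J)$ and $\partial_\tau\ell_\tau=O(1)$. Inside the band these quantities are $O(1)$ and $O(1/h_J)$. The band has probability $O(h_J)$ by (2). Together with (9) and Lemma 3(i), this gives, uniformly on $I$,

$$\mathbb EP\big[(\hat\ell_\tau-\ell^\circ)^2+h_J^2(\partial_\tau\hat\ell_\tau)^2\big]\lesssim h_J+N^{-2\eta}\log^2N.$$

The evaluation sample is independent of the fits, so (7) yields

$$\sup_I|(P_n'-P)(\hat\ell_\tau-\ell^\circ)|=o_P(n^{-1/2}),\qquad \mathbb EP\sup_I(\hat\ell_\tau-\ell^\circ)^2\to0. \tag{10}$$

*Step 2: nuisance bias.* We have $E(U-u\mid V)=r$, and $\Phi'$ is uniformly bounded. By (6), uniformly on $I$,

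$$P\ell_\tau=\mathcal L(\tau)+E[\Phi(u)-u_+]+o(n^{-1/2}).$$

By (7), (9) and Cauchy–Schwarz, $\mathbb E\sup_I|P(G_{lq}r)|\lesssim N^{-\eta}\|r\|_2$. There are $O(\log N)$ such terms, so their sum is $o_P(n^{-1/2})$.

*Step 3: training noise.* Suppose $l\ge1$ and $|u(v)|>3h_l$. Then $F_{lq}(v)$ and its derivative vanish unless $|\hat u_{l,q}-u|>h_l$. By Lemma 3(i), this event has probability smaller than every power of $1/N$. Also $P(|u|\le3h_l)\lesssim h_l$ by (2). Hence (9) gives

$$\mathbb EP\big[F_{lq}^2+h_J^2(\partial_\tau F_{lq})^2\big]\lesssim\sigma_l^4/h_l.$$

For $l=0$ this follows directly from (9).

By Lemma 3(iii), the value at a given point is correlated only with values on a set of probability $O(1/k_l)$. Therefore

$$\mathrm{Var}(PF_{lq})+h_J^2\,\mathrm{Var}(\partial_\tau PF_{lq})\lesssim\frac{\sigma_l^4}{k_lh_l}=N^{-1-2\eta}h_l.$$

By (7), $\sum_{l,q}\sup_I|PF_{lq}-\mathbb EPF_{lq}|=O_P(N^{-1/2-\eta})$.

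*Step 4: the jackknife.* Fix $v$ and $\tau$. Write $\hat u_{l,q}-u=m_l+\bar\varepsilon_q$, where $m_l=(\beta_l+r_l)\cdot(1,-\tau)$ and $\bar\varepsilon_q$ is the mean of $q$ independent, identically distributed, centered variables.

For $1\le j<M$, the moment $\mathbb E\bar\varepsilon_q^{\,j}$ is a polynomial in $1/q$ of degree less than $j$ with no constant term. The weights $\gamma_q$ annihilate it. Moreover $|\partial_e^Mf_l|\lesssim h_l^{-M}$, because $u$ is bounded and $\phi_l''$ is supported in $[-2,2]$. Taylor expansion about $m_l$ gives

$$\sum_q\gamma_q\mathbb EF_{lq}=f_l(u,m_l)+O\{(\sigma_l/h_l)^M\}=f_l(u,m_l)+O(N^{-1}).$$

For $|e|\lesssim\sigma_l$ we have $|\partial_ef_l|\lesssim N^{-\eta}$. Replacing $m_l$ by $\beta_{l,\tau}$ therefore changes the integral over $v$ by $O(N^{-\eta}P|r_l|)$. Summed over $l$, this is $o(n^{-1/2})$.

Steps 1–4 and the hypothesis on $B_N^*$ show that

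$$\sup_{\tau\in I}\big|P_n'\hat\ell_\tau-\mathcal L(\tau)-(P_n'-P)\ell^\circ\big|=o_P(n^{-1/2}). \tag{11}$$

*Step 5: the preliminary threshold.* The criterion defining $\tilde\tau$ is convex. At $\tau=\tau_0\pm h_J$, Lemma 3(i) shows that its one-sided derivatives equal

$$K'-S(\tau)+O_P\big\{n^{-1/2}+\sigma_J+P(|u_\tau|\le N^{-\eta/2}h_J)\big\}.$$

Suppose $\tau_0>0$. Differentiability of $S$ at $\tau_0$ makes the error $o_P(h_J)$, while $K'-S(\tau_0\pm h_J)\sim\pm|S'(\tau_0)|h_J$. If instead $\tau_0=0$, the derivative at $h_J$ converges in probability to $K'-S(0)>0$. In both cases $\tilde\tau$ exists and $|\tilde\tau-\tau_0|\le h_J$ with probability tending to one.

On this event, the interval over which $P_n'\hat\ell_\tau$ is minimized contains $\tau_0$ and lies in $I$. By (1) and (11), the minimum is $\Psi+(P_n'-P)\ell^\circ+o_P(n^{-1/2})$.

Consistency of the nuisance fits gives $\|\ell^\circ-\Psi-D_0\|_2=o_P(1)$. Averaging over the halves proves the expansion, and the second part of (10) gives consistency of $\hat\Sigma_n$. By Lemma 2, the influence function is the canonical gradient. An asymptotically linear estimator with this influence function is regular and efficient (van der Vaart 1998, Lemma 25.23). ∎

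### 7.3 Cancellation of the Bias

Let $\mathcal F$ denote the Fourier transform in the scalar argument.

**Lemma 4.** *Let $F(t,v)$ be bounded and measurable, and zero for $t$ outside a fixed bounded interval. Suppose $|\mathcal FF(\xi,v)|\le m(\xi)$ for all $v$ in the support of $V$. Then for every measurable $g$,*

$$\int_{\mathbb R^{p+1}}\big|EF(g(V)+\lambda\cdot X,V)\big|^2d\lambda\le\frac{(2\pi)^{p-1}}{f_0}\int_{\mathbb R}m(\xi)^2|\xi|^{-p}\,d\xi.$$

*Proof.* Write $\lambda=(\lambda_0,\lambda')$, and let $f_V$ be the density of $V$. The Fourier transform of the expectation in $\lambda_0$ is

$$\int\mathcal FF(\xi,v)\,e^{i\xi g(v)}f_V(v)\,e^{i\xi\lambda'\cdot v}\,dv.$$

By Plancherel's theorem on $\mathbb R^p$, its squared modulus has $\lambda'$-integral at most $(2\pi/|\xi|)^pm(\xi)^2\int f_V^2$. Now use $\int f_V^2\le1/f_0$ and Plancherel's theorem in $\lambda_0$. ∎

The function $g$ enters only through a factor of modulus one. This is why we need no assumption on the decision boundary.

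**Proposition 2.** *Let $s>s_p$. Fix $\tau>0$ in a cost family, or $\tau\ge0$ in an effect family. Over any bounded set of indices $\alpha$, for large $N$,*

$$\int B_N^*(\tau;\alpha)^2\,d\alpha\lesssim N^{-1-2\eta}\log^2N.$$

*Proof.* By (7), it suffices to prove this bound for

$$\int\{B_N(t;\alpha)^2+h_J^2(\partial_tB_N(t;\alpha))^2\}\,d\alpha,$$

uniformly for $t$ near $\tau$.

In both families $u_t=b-tc+\lambda\cdot X$, where $b$ and $c$ do not depend on $\alpha$. In a cost family $\lambda=-t\alpha$, and in an effect family $\lambda=\alpha$. In either case $d\alpha\lesssim d\lambda$. By Lemma 3(ii), $\beta_l$ does not depend on $\alpha$. We can therefore apply Lemma 4 term by term.

First, $\Phi_h(y)-y_+=h\chi(y/h)$ for a Lipschitz function $\chi$ supported in $[-1,1]$. Its transform is $\{1-\mathcal F\mathcal K(\xi)\}/\xi^2$, so

$$|\mathcal F\chi(\xi)|\lesssim\min(|\xi|^p,|\xi|^{-2}).$$

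The first term of $B_N$ thus has squared $L^2(d\alpha)$ norm

$$\lesssim\int h_J^4|\mathcal F\chi(h_J\xi)|^2|\xi|^{-p}d\xi\lesssim h_J^{p+3}.$$

Next let $l\ge1$. The integral formula for $f_l$ shows that $y\mapsto f_l(y,\beta_{l,t}(v))$ has transform of modulus $\lesssim\delta_l^2|\mathcal F(\phi'')(h_l\xi)|$. Since $\phi(y)=\chi(y)-2\chi(y/2)$ is smooth, $\mathcal F(\phi'')$ is rapidly decreasing and is $O(|\xi|^{p+2})$ at zero. The $l$th term therefore has squared norm

$$\lesssim\delta_l^4\int|\mathcal F(\phi'')(h_l\xi)|^2|\xi|^{-p}d\xi\lesssim\delta_l^4h_l^{p-1}.$$

The term $l=0$ and its $t$-derivative are $O(\delta_0^2)$ pointwise.

It remains to bound the other derivatives. For each $v$, the map $t\mapsto u_t(v)$ is affine and strictly decreasing. So the chain rule applies for almost every $t$, also to the term with $\chi$. The factor $\partial_tu_t$ is a linear combination of $c$ and the coordinates of $X$, with bounded coefficients. We apply Lemma 4 to each summand.

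Differentiating the scalar argument multiplies the transform by $i\xi$. The resulting integrals converge, and the bounds above grow by factors $h_J^{-2}$ and $h_l^{-2}$ respectively. Differentiating $\beta_{l,t}$ produces

$$-\beta_{l,t}\,\phi_l''(y+\beta_{l,t})\,\partial_t\beta_{l,t},$$

which satisfies the same transform bound as $f_l$.

Since $h_J\le h_l$, the triangle inequality bounds the required integral by a constant times

$$\Big(h_J^{(p+3)/2}+\sum_{l=0}^Jh_l^{(p-1)/2}\delta_l^2\Big)^2.$$

Apply (5). ∎

*Proof of Theorem 1.* Multiply the bound in Proposition 2 by $N$ and sum over powers of two. The sum is finite. Thus, for each admissible $\tau$, we have $\sqrt N B_N^*(\tau;\alpha)\to0$ for almost every $\alpha$.

By Fubini's theorem, for almost every $\alpha$ this convergence holds for all $\tau>0$ outside a null set $\mathcal N_\alpha$. Note that $B_N$ does not involve $K$. By Lemma 1, almost every binding budget satisfies (R) and $\tau_0\notin\mathcal N_\alpha$, so Proposition 1 applies.

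For the last assertion, use Proposition 2 at $\tau=0$ and the second claim of Lemma 1. ∎

## 8 Proof of Sharpness

### 8.1 Reduction to Local Priors

For part (a) of Theorem 2, use the loss $\min\{1,n^{1/2-\eta'}|\Psi_n-\Psi|\}$. For part (b), use $\min\{1,n^{1/2}\mathrm{Reg}(d_n)\}$. Let $\mathcal R_n(b)$ be the expected loss, averaged over $\Omega$. It is continuous in the uniform norm: $\Psi$ and $\tau_0$ are Lipschitz in $b$, and the sampling law is continuous in total variation.

Suppose the relevant assertion is false. Dominated convergence gives $\mathcal R_n(b)\to0$ for every $b\in\mathcal H_s$. The closed sets

$$\{b:\mathcal R_n(b)\le1/10\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots,$$

then cover $\mathcal H_s$. By Baire's theorem, one of them contains a relative neighborhood of a smooth $b_0$ for which $b_0-1/4$ has Hölder norm less than $1/8$.

We will construct priors on smooth perturbations of $b_0$. The priors do not depend on $(\alpha,K)$, and the perturbations have Hölder norm tending to zero. We show that the Bayes risk has lower limit at least $1/2$ for almost every $(\alpha,K)$. Fatou's lemma then gives a contradiction.

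By Lemma 1 and Sard's theorem, we may fix $(\alpha,K)$ so that the unperturbed problem satisfies (R) and $\tau_0$ is a regular value of its benefit-cost ratio. From now on $b_0,c,u_\tau,\tau_0$ refer to this unperturbed problem, with the affine term included.

The perturbations have the form

$$g=\delta\sum_H\zeta_H\psi_H,\qquad|\zeta_H|\le1.$$

Here $H$ runs over a grid of side $\varrho\asymp\delta^{1/s'}$ for some $s'>s$, and $\psi_H$ is a smooth bump supported in $H$ with values in $[0,1]$. Put $k=\varrho^{-p}$.

The perturbed threshold lies in $\mathcal J=[\tau_0-2\delta,\tau_0+2\delta]$. Let $\mathcal B=\{|u_{\tau_0}|\le5\delta\}$, which contains $\{|u_\tau|\le2\delta\}$ for every $\tau\in\mathcal J$. By (R),

$$\mathrm{vol}(\mathcal B)\lesssim\delta,\qquad \inf_{\tau\in\mathcal J}\mathrm{vol}\{|u_\tau|\le\delta/2\}\gtrsim\delta. \tag{12}$$

**Lemma 5.** *Consider two priors under which the $\zeta_H$ are independent and centered. Suppose that in each cell their first $m-1$ moments agree, where $m\ge2$ is fixed. If $\delta\to0$ and $n\delta^2\le k$, the squared Hellinger distance between the two marginal laws of the data is $\lesssim k(n\delta^2/k)^m$.*

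*Proof.* Condition on all $(V_i,Z_i)$. Both laws then factor over cells. In a cell with $\nu$ observations, each has density $E_\zeta\prod_i(1+\zeta T_i)$ relative to the unperturbed law, where

$$T_i=\frac{\delta Z_i\psi_H(V_i)(Y_i-\pi_i)}{\pi_i(1-\pi_i)},\qquad \pi_i=1/4+Z_ib_0(V_i).$$

Under the unperturbed law, the $T_i$ are independent, centered and $O(\delta)$. By orthogonality and moment matching, the squared $L^2$ distance between the two densities is at most $4\sum_{j\ge m}\binom\nu j(c_2\delta^2)^j$ for a constant $c_2$.

Jensen's inequality, $E\zeta=0$, and the bound $\log(1+x)\ge x-x^2$ for small $x$ show that both densities are at least $e^{-c_2\nu\delta^2}$. The cell's squared Hellinger distance is therefore $\lesssim\binom\nu m\delta^{2m}e^{2c_2\nu\delta^2}$.

For $\nu\sim\mathrm{Bin}(n,q)$ we have $E\big[\binom\nu mz^\nu\big]=\binom nm(qz)^m\{1+q(z-1)\}^{n-m}$. Use this with $q\le1/k$, and sum over the $O(k)$ cells. ∎

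### 8.2 The Thresholds $p/4$ and $p/2$

Let $s<s'<p/2$ and $\delta=n^{-1/4+\eta'}$ with $\eta'>0$ small. Shift the grid uniformly at random, and reveal the shift to the estimator. Let the $\zeta_H$ be independent fair signs. Take $\psi_H=1$ on $H$ except within distance $\varrho/\log n$ of its boundary. The Hölder norm of $g$ is then $\lesssim\delta(\varrho/\log n)^{-s}\to0$.

Because of the random shift, the part of $\mathcal B$ where the bumps are below one has volume $o_P(\delta)$. For a fair sign $\zeta$ and $y\ge0$,

$$E(u+\zeta y)_+-u_+=(y-|u|)_+/2.$$

Let $\mathcal D$ be either $\mathcal B$ or the whole cube. We claim that, for some $c_3>0$ and with probability tending to one,

$$\inf_{\tau\in\mathcal J}\int_{\mathcal D}\{(u_\tau+g)_+-(u_\tau)_+\}\,dv\ge c_3\delta^2. \tag{13}$$

The bound holds for the mean over the signs by (12). Each cell contributes at most $\delta/k$ in absolute value. Hoeffding's inequality on a grid of thresholds with mesh $1/n$ bounds the fluctuation uniformly by $O_P(\delta k^{-1/2}\log n+1/n)$. This is $o_P(\delta^2)$ because $p/s'>2$, which proves (13).

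*Proof of Theorem 2(a) for $p\ge3$.* Choose $s'<p/4$, and then $\eta'$ small enough that $n^2\delta^4/k\to0$. By Lemma 5 with $m=2$, the mixture and the unperturbed law have total variation distance tending to zero. By (1) and (13), their values differ by at least $c_3n^{-1/2+2\eta'}$ with probability tending to one. The prior giving weight $1/2$ to each hypothesis has Bayes risk at least $1/2-o(1)$. ∎

*Proof of Theorem 2(b).* Choose $\eta'$ small enough that $n\delta^2/k\to0$. The integrand of the regret is nonnegative, and $d_nu_\tau\le(u_\tau)_+$. Restricting the integral to $\mathcal B$ and using (13) gives, with probability tending to one,

$$\mathrm{Reg}(d_n)\ge c_3\delta^2-\int_{\mathcal B}d_ng\,dv.$$

Given the data and the shift, the signs are independent. By Pinsker's inequality, each posterior mean has expected absolute value $O\{(n\delta^2/k)^{1/2}\}=o(1)$, uniformly in the shift. The posterior mean of the last integral is therefore $o_P(\delta^2)$. Its posterior variance is at most $\delta^2\,\mathrm{vol}(\mathcal B)/k=o(\delta^4)$. Thus $\sqrt n\,\mathrm{Reg}(d_n)\to\infty$ in probability, and the Bayes risk tends to one. ∎

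### 8.3 The Threshold $2/3$ for Two Covariates

*Proof of Theorem 2(a) for $p=2$.* Choose $s<s'<2/3$ and $\delta=n^{-1/5+\eta'}$. Since $2+2/s'>5$, a small $\eta'$ makes $n\delta^2/k$ decrease polynomially. Fix $m\ge2$ such that $k(n\delta^2/k)^m\to0$.

*The prior.* Let $\pi_+$ and $\pi_-$ be the laws of $\cos\{(2\pi j+\vartheta)/m\}$, where $j$ is uniform on $\{1,\dots,m\}$ and $\vartheta$ equals $0$ or $\pi$ respectively. Expanding powers of the cosine shows that these laws are centered, share their first $m-1$ moments, and have different $m$th moments.

Use an unshifted grid and rescaled copies of one nonzero bump $\psi$. The Hölder norm of $g$ is $\lesssim\delta\varrho^{-s}\to0$. Group the cells into squares $\mathcal S$ of side $\varrho'\asymp\delta/\log n$, choosing the sides so that both grids tile the unit square. Give each square an independent fair sign $\varepsilon_{\mathcal S}$. Within it, draw the amplitudes independently from $\pi_{\varepsilon_{\mathcal S}}$.

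By Lemma 5, the joint law of the signs and the data is within $o(1)$, in total variation, of a law under which they are independent.

*The perturbed dual function.* For $y$ uniform on the unit square and an independent $\zeta\sim\pi_\pm$, define

$$F_\pm(t)=E(t+\zeta\psi(y))_+-t_+,\qquad F=(F_+-F_-)/2.$$

These functions are Lipschitz and vanish outside $[-1,1]$. Also $F\not\equiv0$, because the two laws of $\zeta\psi(y)$ have different $m$th moments. Put

$$\bar{\mathcal L}(\tau)=\mathcal L(\tau)+\frac\delta2\int(F_++F_-)(u_\tau/\delta)\,dv,\qquad \Xi(\tau)=\sum_{\mathcal S}\varepsilon_{\mathcal S}\,\delta\int_{\mathcal S}F(u_\tau/\delta)\,dv.$$

Uniformly on $\mathcal J$, the perturbed dual function is

$$\bar{\mathcal L}(\tau)+\Xi(\tau)+O_P(\delta\varrho\log n+1/n). \tag{14}$$

To see this, first average over the amplitudes given the signs. Hoeffding's inequality bounds the error as in Sect. 8.2, since $k^{-1/2}=\varrho$. Then replace $u_\tau$ in each cell by its value at the center, integrate the bump, and undo the replacement. This costs $O(\varrho)$ per unit area and affects only cells contained in $\mathcal B$. Its total cost is $O(\delta\varrho)$.

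*Minimization.* Since $\tau_0$ is a regular value inside the range of $b_0/c$, there is an interior point where $u_{\tau_0}=0$ and $\nabla u_{\tau_0}\ne0$. Change variables near this point. Uniformly for $|t|\le\delta$, the law of $(b_0+t)/c$ then dominates a fixed multiple of Lebesgue measure near $\tau_0$. The same is true of the law of $u_\tau$ near zero, uniformly for $\tau\in\mathcal J$.

The second derivative of $\tau\mapsto\int(u_\tau+t)_+\,dv$ is the $c$-weighted law of $(b_0+t)/c$. Up to an affine term, $\bar{\mathcal L}$ is an average of these functions. It is therefore strongly convex on $\mathcal J$, with a constant independent of $n$. Let $\bar\tau$ be its minimizer on $\mathcal J$, which is nonrandom.

In $\Xi(\tau)-\Xi(\bar\tau)$, each coefficient is $O(\varrho'^2|\tau-\bar\tau|)$, and the absolute coefficients sum to $O(\delta|\tau-\bar\tau|)$. Hoeffding's inequality on a grid gives, with probability tending to one,

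$$|\Xi(\tau)-\Xi(\bar\tau)|\lesssim\delta^{3/2}|\tau-\bar\tau|+1/n\qquad(\tau\in\mathcal J).$$

By strong convexity and (14), the perturbed value is

$$\Psi=\bar{\mathcal L}(\bar\tau)+\Xi(\bar\tau)+O_P(\delta^3+\delta\varrho\log n). \tag{15}$$

*Anti-concentration.* The function $F$ has constant sign and is bounded away from zero on some interval. The function $u_{\bar\tau}/\delta$ lies in the middle half of that interval on a set of area $\gtrsim\delta$, and it varies by $o(1)$ within a square. Hence $\gtrsim\delta/\varrho'^2$ coefficients of $\Xi(\bar\tau)$ have size $\gtrsim\delta\varrho'^2$. All coefficients are $O(\delta\varrho'^2)$.

By Lindeberg's theorem, $\Xi(\bar\tau)$ is asymptotically normal after division by its standard deviation. That standard deviation is

$$\gtrsim\delta^{3/2}\varrho'\asymp\delta^{5/2}/\log n.$$

It dominates the remainder in (15), because $1/s'>3/2$. It also dominates $n^{-1/2+\eta'}$. Since the data are asymptotically independent of the signs, every estimator satisfies $|\Psi_n-\Psi|>n^{-1/2+\eta'}$ with probability tending to one. The Bayes risk tends to one. ∎

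## 9 Discussion

Under (B1)–(B3) and (N), with at least three decision covariates, the optimal constrained value can be estimated efficiently for almost every affine cost perturbation and binding budget once $s>p/4$. This is the threshold for smooth quadratic functionals. With two covariates, the kink in the objective raises the threshold to $2/3$. Between $s_p$ and $p/2$, efficient inference is possible even though no method guarantees a rule with negligible regret.

The almost-everywhere qualification matters. The exceptional set can contain problems with ties, at which the value is not pathwise differentiable. Theorem 1 does not certify a given distribution together with a prespecified cost and budget, so it does not contain the earlier theorem as a special case. Proposition 1 gives a sufficient condition for such a fixed problem. If the cost coefficients and budget are drawn from any joint density, however concentrated, Theorem 1 applies with probability one on the event that the budget binds.

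Our limits are pointwise in the problem, and the boundary case $s=s_p$ remains open. When $\rho$ or $\Pi$ is estimated, (N) asks for more than the usual bound on the integrated product of errors. Finally, $\hat\Psi_n$ is not a substitution estimator, and we have not studied its finite-sample performance.
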